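# Facets Instead of Vertices: A Polynomial-Time Universal Algorithm on Simple Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each cost vector varies by at most $L$ over a polytope with dimension $d$ and $V$ vertices. Hedge on the vertices has regret $O(L\sqrt{N\log V})$ but takes time proportional to $V$. The known polynomial-time guarantees for general polytopes contain a power of $d$. We remove that power for every simple polytope given by inequalities. The Barrier algorithm of Anderson and Leith, tuned by one linear program, has antagonistic regret $O(L\log V\sqrt{N\log d})$ and i.i.d pseudo-regret $O(L^2\log^2V\log d/\Delta)$, where $\Delta$ is the suboptimality gap. For non-simple polytopes the same bounds hold with the number of feasible bases in place of $V$.

The proof rests on a geometric theorem. Every simple polytope can be mapped affinely into the simplex indexed by its facets, and back again, with stretch at most $3\log_2V$ regardless of dimension. We also show the regret bound is nearly tight for Barrier. On a family of simple polytopes, every choice of parameters gives regret $\Omega(L\sqrt N\log V/\log d)$ for large $N$.

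**Keywords:** online linear optimisation, universal algorithms, Hedge, simple polytopes, Wachspress coordinates

## 1. Introduction

An online algorithm is *universal* if it has $O(\sqrt N)$ regret against arbitrary costs and bounded pseudo-regret against i.i.d costs. Anderson and Leith (2020) study how to get both guarantees efficiently on a polytope $\mathcal P\subset\mathbb R^d$ with many vertices. The natural assumption on the costs is their *intrinsic bound*, which says no cost varies by more than $L$ over $\mathcal P$. Under this assumption they compare two algorithms.

1. Hedge treats each vertex as an expert. Its regret $O(L\sqrt{N\log V})$ ignores the shape and dimension of $\mathcal P$, but it maintains $V$ weights.
2. Subgradient runs in polynomial time. Its regret bound is $O(L(D/W)\sqrt N)$ for $D$ the diameter and $W$ the width. The ratio $D/W$ has order $\sqrt d$ even for the simplex.

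They also propose a third algorithm, Barrier, whose regulariser has one entropy term per facet. Their Section 5.2 asks whether it is universal, how it compares with the other two, and how it should be tuned.

Behind these questions lies a more basic one. Can an algorithm that sees only the inequalities, and runs in polynomial time, have regret governed by $\log V$ rather than by the dimension? We show it can whenever the polytope is simple. Inequalities in general position always define a simple polytope, and we assume nothing else about the coefficients.

The result is of interest for three reasons. First, it gives an exponential improvement in the dependence on dimension for polytopes whose vertices are too many to list but whose $\log V$ is small. If $\log V$ is a fixed power of $\log d$, then so are the coefficients in both of our bounds.

Second, the tuning is automatic. One linear program rescales the inequalities, and then all facets receive the same parameter. The algorithm never counts or lists the vertices.

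Third, the reason it works is a fact about polytopes that we believe is new. Lifting to the simplex on the vertices is always possible. We show a simple polytope can instead be lifted to the simplex on its *facets*, at a price that is logarithmic in the number of vertices and independent of the dimension.

### 1.1 Related Work

Mourtada and Gaïffas (2019) proved Hedge is universal. Fan et al. (2025) proved its regret is optimal up to a factor $\sqrt{\log d}$ on every set of 0/1 vectors. Hedge can be run efficiently when the vertices admit a tractable weighted count (Takimoto and Warmuth, 2003; Farina et al., 2022). Entropy regularisers on the coordinates of combinatorial polytopes go back to Helmbold and Warmuth (2009) and Koolen et al. (2010). These methods use combinatorial structure that a polytope with arbitrary real coefficients need not have.

For general convex sets, continuous exponential weights gives regret of order $\sqrt{dN}$ up to logarithms (Bubeck and Eldan, 2015). Gatmiry et al. (2024) compute a near-optimal regulariser for symmetric sets, in time exponential in $d$. Cohen and Hazan (2015) and Negrea et al. (2027) analyse Gaussian perturbations of the leader. The latter bound involves a compatibility constant between the noise, the vertices and the costs, which is estimated separately in each application. Hazan and Koren (2016) show that for general classes of $V$ experts, a learner with only an optimisation oracle needs time about $\sqrt V$.

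We know of no earlier polynomial-time bound for all simple polytopes that is polylogarithmic in $V$ and $d$. The vertices of a simple polytope can be listed with polynomial work per vertex (Avis and Fukuda, 1992), so our result matters when $V$ is superpolynomial.

On the geometric side, Figiel et al. (1977) proved a centrally symmetric polytope cannot have both few vertices and few facets. See Barvinok (2013) and Milo (2025) for extensions to sufficiently round polytopes. Theorem 4 below instead describes the shape of a simple polytope that does have few vertices.

Our proof uses Wachspress coordinates, written as cone volumes in the polar body (Warren, 1996; Ju et al., 2005). The two identities in Lemma 7 are standard. Floater et al. (2014) bound the gradients of these coordinates using the smallest distance from a vertex to a non-incident facet, which can be arbitrarily small. Our new step is to deform the polar body first, so that the coordinates concentrate near a single basis. The linear program in Section 2 resembles that of Azar et al. (2003) for oblivious routing.

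### 1.2 Results and Contribution

The bounds use a parameter $\tau$ (Definition 1). It equals $V$ for a simple polytope and never exceeds the number of feasible bases.

Theorem 4 in Section 2 says every polytope has stretch at most $3\log_2\tau$. The cube shows this is optimal up to the constant.

Theorem 9 and Corollary 13 in Section 3 say the tuned Barrier algorithm has regret $O(L\log\tau\sqrt{N\log d})$ and pseudo-regret $O(L^2\log^2\tau\log d/\Delta)$. There may be several optimal vertices.

Theorem 14 in Section 4 gives simple polytopes on which no tuning improves the regret bound by more than a factor $O(\log^{3/2}d)$.

Two things are not achieved. Our regret bound exceeds that of Hedge by a factor $\sqrt{\log V\log d}$, and Theorem 14 shows Barrier cannot close this gap. Also, for highly degenerate polytopes $\tau$ can be much larger than $V$, and there we prove no bound in terms of $\log V$.

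### Terminology and Notation

Throughout $d\ge2$ and
$$\mathcal P=\{x\in\mathbb R^d:\phi_i(x)\ge0\text{ for }i=1,\dots,F\},\qquad \phi_i(x)=g_i\cdot x+c_i,\quad g_i\ne0,$$
is bounded with non-empty interior. The reader may think of one inequality per facet, though redundant inequalities are allowed. We write $\mathcal V$ for the vertex set and $V=|\mathcal V|$. We call $\mathcal P$ *simple* if exactly $d$ inequalities are tight at each vertex. Write $\mathcal P-\mathcal P=\{x-y:x,y\in\mathcal P\}$. Logarithms without a subscript are natural.

On turn $n$ we choose $x_n\in\mathcal P$ and then observe a cost vector $b_n$ that satisfies
$$|b_n\cdot(x-y)|\le L\quad\text{for all }x,y\in\mathcal P.\tag{1}$$
Write $S_n=b_1+\dots+b_n$. The *regret* is $\sum_{n\le N}b_n\cdot x_n-\min_{x\in\mathcal P}S_N\cdot x$.

When the costs are i.i.d with mean $a$, the *pseudo-regret* is $\mathbb E\sum_{n=1}^\infty a\cdot(x_n-v^*)$ for any vertex $v^*$ that minimises $a$. The gap $\Delta$ is the least positive value of $a\cdot(v-v^*)$ over $v\in\mathcal V$. If there is no positive value then the pseudo-regret is zero.

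**Definition 1** A *basis* is a set $B$ of $d$ indices whose vectors $g_i$ are linearly independent. Its *cone* is the set of nonnegative combinations of those vectors. The basis is *feasible* if the point where $\phi_i=0$ for all $i\in B$ lies in $\mathcal P$. Define $\tau$ as the least number of feasible bases whose cones cover $\mathbb R^d$.

The following facts are proved in Appendix A.

**Lemma 2**

(a) *We have $V\le\tau$, and $\tau$ is at most the number of feasible bases. In particular $\tau=V$ if $\mathcal P$ is simple.*

(b) *If a sufficiently small change of the $c_i$ gives a simple polytope with $V'$ vertices, then $\tau\le V'$.*

(c) *If exactly $d-j$ inequalities are tight on each face of dimension $j$, for some $j<d$, then $\tau\le V^{j+1}$.*

Algorithm 1 is the Barrier algorithm. We make the scaling of the inequalities explicit and allow zero parameters. A facet with parameter zero drops out of the regulariser but remains a constraint.

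> **Algorithm 1: Barrier**
>
> **Data:** Base point $x_1\in\mathcal P$. Scales $\lambda_i\ge0$ and parameters $\eta_i\ge0$.
>
> 1. Set $p_i=\lambda_i\phi_i$ and $\psi=\sum_i\eta_i\,p_i\log p_i$.
> 2. Play $x_1$.
> 3. For $n=1,2,\dots$, observe $b_n$ and play $x_{n+1}\in\operatorname{argmin}_{x\in\mathcal P}\big(\sqrt n\,\psi(x)+S_n\cdot x\big)$.

## 2. The Stretch of a Polytope

**Definition 3** A *frame* for $\mathcal P$ with *stretch* $\nu$ consists of weights $w_i\ge0$ and vectors $r_i\in\mathcal P-\mathcal P$ such that
$$\sum_{i=1}^F w_i\,r_ig_i^{\top}=I\qquad\text{and}\qquad\sum_{i=1}^Fw_i\phi_i(x)=\nu\ \text{ for all }x.\tag{2}$$

Given a frame, the numbers $p_i(x)=w_i\phi_i(x)/\nu$ form a probability vector for each $x\in\mathcal P$. Thus $p$ maps $\mathcal P$ affinely into the simplex on the facets. Applying the first equation of (2) to $x-y$ gives the way back:
$$x-y=\nu\sum_i\big(p_i(x)-p_i(y)\big)r_i.\tag{3}$$
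The stretch measures how far the return map can carry the simplex. Its image lies in a translate of $\nu(\mathcal P-\mathcal P)$.

**Theorem 4** *Every polytope has a frame with stretch at most $3\log_2\tau$. For a simple polytope the stretch is therefore at most $3\log_2V$. A frame of least stretch, with at most $(d+1)^2$ nonzero weights, can be found by linear programming in polynomial time.*

The order $\log V$ cannot be improved. For the cube with $\phi_i=1\pm x(j)$, taking traces in (2) gives $d=\sum_iw_i\,g_i\cdot r_i\le2\sum_iw_i=2\nu$. Hence $\nu\ge\frac12\log_2V$.

We now prove the theorem. Call $w\ge0$ *admissible* if the first equation of (2) holds for some $r_i\in\mathcal P-\mathcal P$. Most of the work is to find admissible weights that are cheap at one prescribed interior point $z$. A separation argument then handles all points at once.

Fix $z$ and translate it to the origin. Dividing $\phi_i$ by $\phi_i(z)$ and multiplying $w_i$ by the same number leaves (2) unchanged. So we may assume
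$$\mathcal P=\{x:g_i\cdot x\ge-1\text{ for all }i\}.$$
Let $K=\operatorname{conv}\{g_1,\dots,g_F\}$, which is the reflected polar of $\mathcal P$. Since $\mathcal P$ is bounded, the origin is interior to $K$. For any basis $B$ define the simplex $\Sigma_B=\operatorname{conv}(\{0\}\cup\{g_i:i\in B\})\subset K$. The first lemma says one of these simplices is large.

**Lemma 5** *Some basis $B$ has $\operatorname{vol}K\le\tau\operatorname{vol}\Sigma_B$.*

**Proof** Let $B$ be feasible with vertex $v$. Then $g_i\cdot v=-1$ for $i\in B$, and $\theta\cdot v\ge-1$ for all $\theta\in K$. If $\theta=\sum_{i\in B}\xi_ig_i$ lies in $K$ with all $\xi_i\ge0$, it follows that $\sum_i\xi_i\le1$. So $K$ meets the cone of $B$ exactly in $\Sigma_B$. By Definition 1, $K$ is covered by $\tau$ such simplices. Take the largest. ∎

Fix this basis $B$. We keep its vectors and halve all the others:
$$h_i=\begin{cases}g_i&i\in B\\ g_i/2&i\notin B\end{cases}\qquad\qquad K'=\operatorname{conv}\{h_1,\dots,h_F\}.$$
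The $h_i$ are positive multiples of the $g_i$, so the origin is interior to $K'$. Hence $\Sigma_B\subset K'$.

Triangulate each facet of $K'$ using its own vertices. Each resulting simplex is $\operatorname{conv}\{h_i:i\in\sigma\}$ for some basis $\sigma$. Let $\Sigma'_\sigma$ be its convex hull with the origin. The simplices $\Sigma_\sigma'$ tile $K'$, so we can choose $\sigma$ at random with
$$\Pr(\sigma)=\frac{\operatorname{vol}\Sigma'_\sigma}{\operatorname{vol}K'}.$$
The next lemma shows the effect of halving. The random basis has $d$ elements, but on average it shares all except $\log_2\tau$ of them with $B$.

**Lemma 6** *We have $\mathbb E|\sigma\setminus B|\le\log_2\tau$.*

**Proof** Restoring the halved vectors turns $\Sigma'_\sigma$ into $\Sigma_\sigma$ and multiplies its volume by $2^{|\sigma\setminus B|}$. It does not change the cone in which the simplex lies. Hence the $\Sigma_\sigma$ have disjoint interiors, and they all lie in $K$. Therefore
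$$\mathbb E\,2^{|\sigma\setminus B|}=\frac{\sum_\sigma\operatorname{vol}\Sigma_\sigma}{\operatorname{vol}K'}\le\frac{\operatorname{vol}K}{\operatorname{vol}\Sigma_B}\le\tau.$$
Now apply Jensen's inequality. ∎

Each $\sigma$ comes from a facet of $K'$. Write the inequality of that facet as $\theta\cdot x_\sigma\ge-1$. Since $h_i\cdot x_\sigma\ge-1$ for all $i$, we have $g_i\cdot x_\sigma\ge-2$ for all $i$. In other words
$$x_\sigma/2\in\mathcal P.\tag{4}$$

**Lemma 7** *We have $\mathbb E[x_\sigma]=0$ and $\mathbb E\big[x_\sigma\big(\sum_{i\in\sigma}h_i\big)^{\top}\big]=-I$.*

**Proof** The boundary simplex indexed by $\sigma$ has outward unit normal $\mathbf n=-x_\sigma/\|x_\sigma\|$. Its hyperplane is at distance $1/\|x_\sigma\|$ from the origin. By the formula for the volume of a pyramid, its area times $\mathbf n$ equals $-d\operatorname{vol}(\Sigma'_\sigma)\,x_\sigma$. Its centroid is $\frac1d\sum_{i\in\sigma}h_i$. The divergence theorem gives
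$$\int_{\partial K'}\mathbf n=0\qquad\text{and}\qquad\int_{\partial K'}\mathbf n\,\theta^{\top}=\operatorname{vol}(K')\,I.$$
Split each integral over the boundary simplices and divide by $\operatorname{vol}K'$. ∎

The second identity writes $I$ using $d$ terms for each $\sigma$. The first identity lets us cancel most of them.

**Lemma 8** *There are admissible weights with $\sum_iw_i\phi_i(z)\le3\log_2\tau$.*

**Proof** The vector $\sum_{i\in B}h_i$ is not random and $\mathbb E[x_\sigma]=0$. So Lemma 7 gives
$$I=\mathbb E\Big[x_\sigma\Big(\sum_{i\in B}h_i-\sum_{i\in\sigma}h_i\Big)^{\top}\Big]=\mathbb E\Big[\sum_{i\in B\setminus\sigma}x_\sigma g_i^{\top}-\frac12\sum_{i\in\sigma\setminus B}x_\sigma g_i^{\top}\Big].$$
The right-hand side equals $\sum_iw_ir_ig_i^\top$ for
$$\begin{aligned}w_i&=2\Pr(i\notin\sigma),&r_i&=\mathbb E[x_\sigma/2\mid i\notin\sigma]&&\text{if }i\in B,\\ w_i&=\Pr(i\in\sigma),&r_i&=-\mathbb E[x_\sigma/2\mid i\in\sigma]&&\text{if }i\notin B.\end{aligned}$$
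When $w_i=0$ we take $r_i=0$. By (4) each $r_i$ lies in $\mathcal P$ or $-\mathcal P$. Both sets are contained in $\mathcal P-\mathcal P$ because $0\in\mathcal P$. Finally $\phi_i(z)=1$ and $|B\setminus\sigma|=|\sigma\setminus B|$. Hence
$$\sum_iw_i\phi_i(z)=3\,\mathbb E|\sigma\setminus B|\le3\log_2\tau$$
by Lemma 6. ∎

**Proof of Theorem 4** Substitute $w_ir_i=y_i-y_i'$ with $y_i,y'_i\in w_i\mathcal P$. Then $w\ge0$ is admissible exactly when the linear system
$$\sum_i(y_i-y_i')g_i^\top=I,\qquad g_j\cdot y_i+c_jw_i\ge0,\qquad g_j\cdot y'_i+c_jw_i\ge0\quad\text{for all }i,j\tag{5}$$
has a solution. So the admissible weights form a polyhedron. Write $\nu_0=3\log_2\tau$.

We claim some admissible $w$ has $\sum_iw_i\phi_i(v)\le\nu_0$ at every vertex. Suppose not. Then in $\mathbb R^{\mathcal V}$ the polyhedron
$$\Big\{\Big(\sum_iw_i\phi_i(v)\Big)_{v\in\mathcal V}:w\text{ admissible}\Big\}$$
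is disjoint from the polyhedron of vectors with all entries at most $\nu_0$. Disjoint polyhedra can be strictly separated, and here the separating vector must be nonnegative. Normalise it to a probability vector on $\mathcal V$ and let $z_0\in\mathcal P$ be its mean. For some $\varepsilon>0$, every admissible $w$ then has $\sum_iw_i\phi_i(z_0)\ge\nu_0+\varepsilon$.

Let $z=(1-\delta)z_0+\delta z_1$ with $z_1$ interior and $\delta>0$. Every admissible $w$ has $\sum_iw_i\phi_i(z)\ge(1-\delta)(\nu_0+\varepsilon)$. For small $\delta$ this contradicts Lemma 8, which proves the claim.

The affine function $\nu_0-\sum_iw_i\phi_i$ is now nonnegative on $\mathcal P$. By Farkas' lemma it is a nonnegative combination of the $\phi_i$ and the constant $1$. The constant is itself a nonnegative combination of the $\phi_i$, since $0\in K$. So we can increase the weights until $\sum_iw_i\phi_i\equiv\nu_0$. Increasing weights preserves admissibility, because we can shrink each $r_i$ towards $0\in\mathcal P-\mathcal P$. This gives the required frame.

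To find a frame of least stretch, minimise $\nu$ subject to (5) and
$$w\ge0,\qquad\sum_iw_ig_i=0,\qquad\sum_iw_ic_i=\nu.$$
This linear program has $O(dF)$ variables and $O(F^2)$ constraints. With the $r_i$ fixed, (2) is a system of $d^2+d+1$ linear equations in $w\ge0$. A basic solution has at most $(d+1)^2$ nonzero weights. ∎

## 3. The Barrier Algorithm

Fix a frame with stretch $\nu$ and at most $(d+1)^2$ nonzero weights. Write $\Lambda=2\log(d+1)$.

**Theorem 9** *Run Algorithm 1 with $\lambda_i=w_i/\nu$ and all $\eta_i$ equal to $\eta=\nu L/\sqrt\Lambda$. For any costs that satisfy (1), the regret after $N$ turns is at most*
$$L+2\nu L\sqrt{\Lambda N}.$$
*If the costs are also i.i.d then the pseudo-regret is at most*
$$L+\frac{4L^2}{\Delta}\Big(2+2\sqrt{\log V}+4\nu\sqrt\Lambda\Big)^2.$$

We prove the two bounds in turn. Let $H(x)=-\sum_ip_i(x)\log p_i(x)$ be the entropy of $p(x)$, so that $0\le H\le\Lambda$. Constants in the regulariser do not affect the actions. So we take $\psi=\eta(\Lambda-H)$, which has values in $[0,\eta\Lambda]$. By (1) and (3), every cost vector satisfies
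$$|b_n\cdot(x-y)|\le\nu L\,\|p(x)-p(y)\|_1.\tag{6}$$
Given (6), the antagonistic bound follows from the usual argument for Follow-the-Regularised-Leader (Shalev-Shwartz, 2012).

**Lemma 10** *The regret is at most $L+(\eta\Lambda+\nu^2L^2/\eta)\sqrt N$.*

**Proof** Let $\Phi_n$ be the minimum of $\sqrt n\,\psi(x)+S_n\cdot x$ over $\mathcal P$. Negative entropy is $1$-strongly convex on the simplex with respect to the $1$-norm. Hence each $x\in\mathcal P$ has
$$\sqrt n\,\psi(x)+S_n\cdot x\ge\Phi_n+\frac{\eta\sqrt n}{2}\|p(x)-p(x_{n+1})\|_1^2.\tag{7}$$
Add $b_{n+1}\cdot x$ to both sides and minimise over $x$. Using $\psi\ge0$ on the left and (6) on the right, we get
$$\Phi_{n+1}\ge\Phi_n+b_{n+1}\cdot x_{n+1}-\frac{\nu^2L^2}{2\eta\sqrt n}.$$
Sum over $1\le n<N$. Then use $\Phi_1\ge b_1\cdot x_1-L$ and $\Phi_N\le\min_xS_N\cdot x+\eta\Lambda\sqrt N$. ∎

Now let the costs be i.i.d with mean $a$. Define
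$$Z_n=\max_{v,v'\in\mathcal V}\frac{(na-S_n)\cdot(v-v')}{\sqrt n}\ge0,\qquad Y_n=Z_n+\eta(\Lambda+3).$$
The next lemma bounds the loss on a single turn.

**Lemma 11** *For each $n\ge1$ we have*
$$a\cdot(x_{n+1}-v^*)\le\min\Big\{\frac{Y_n}{\sqrt n},\ \frac{Y_n^3}{n^{3/2}\Delta^2}\Big\}.$$

**Proof** Write $x_{n+1}=(1-\mu)x^*+\mu x'$. Here $x^*$ is a convex combination of optimal vertices, $x'$ is a convex combination of suboptimal vertices, and $\mu\in[0,1]$. We can assume $\mu>0$. Put $t=\sqrt n\,a\cdot(x'-x^*)\ge\sqrt n\,\Delta$. The quantity to be bounded is $\mu t/\sqrt n$.

The entropy of a mixture is at most the average entropy of the components plus the entropy of the mixing weights. Therefore
$$H(x_{n+1})-H(x^*)\le\mu\big(\Lambda+1+\log(1/\mu)\big).$$
Compare the minimiser $x_{n+1}$ with the point $x^*$ to get
$$\mu\,S_n\cdot(x'-x^*)\le\eta\sqrt n\,\big(H(x_{n+1})-H(x^*)\big).$$
The left-hand side is at least $\mu\sqrt n\,(t-Z_n)$. Hence
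$$t\le Z_n+\eta\big(\Lambda+1+\log(1/\mu)\big).$$
Since $\mu^{1/3}\log(1/\mu)\le3/e<2$, this gives $\mu^{1/3}t\le Y_n$. It follows that $\mu t\le Y_n$ and that $\mu t\le Y_n^3/t^2\le Y_n^3/(n\Delta^2)$. ∎

**Lemma 12** *For each $n$ we have $(\mathbb EZ_n^3)^{1/3}\le2L(1+\sqrt{\log V})$.*

**Proof** Each $b_i\cdot(v-v')$ lies in $[-L,L]$. Hoeffding's inequality and a union bound over the $V^2$ pairs give
$$\Pr\big(Z_n>2L\sqrt{\log V}+s\big)\le e^{-s^2/2L^2}\quad\text{for }s\ge0.$$
So the positive part of $Z_n-2L\sqrt{\log V}$ has third moment at most $\int_0^\infty3s^2e^{-s^2/2L^2}ds\le8L^3$. Apply Minkowski's inequality. ∎

**Proof of Theorem 9** The regret bound is Lemma 10 with $\eta=\nu L/\sqrt\Lambda$.

For the pseudo-regret let $y=L(2+2\sqrt{\log V}+4\nu\sqrt\Lambda)$. Since $\Lambda\ge1$ we have $\eta(\Lambda+3)\le4\nu L\sqrt\Lambda$. Lemma 12 then gives $\mathbb EY_n\le(\mathbb EY_n^3)^{1/3}\le y$. The first turn contributes at most $L$. By Lemma 11 the remaining turns contribute at most
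$$\int_0^\infty\min\Big\{\frac y{\sqrt s},\ \frac{y^3}{s^{3/2}\Delta^2}\Big\}\,ds=\frac{4y^2}\Delta.\qquad∎$$

Combining Theorems 4 and 9 with $V\le\tau$ gives our main result.

**Corollary 13** *With the frame from Theorem 4, Barrier has regret $O(L\log\tau\sqrt{N\log d})$ and pseudo-regret $O(L^2\log^2\tau\log d/\Delta)$. For a simple polytope these bounds hold with $\tau=V$. The tuning uses only $L$ and the inequalities.*

### 3.1 Examples

Table 1 compares the three algorithms. The first two rows are taken from Section 4.1 of Anderson and Leith (2020).

| Algorithm | Regret | Pseudo-regret | Work per turn |
|---|---|---|---|
| Hedge on the vertices | $\sqrt{N\log V}$ | $\log V/\Delta$ | proportional to $V$ |
| Subgradient | $(D/W)\sqrt N$ | $(D/W)^2/\Delta$ | polynomial |
| Barrier | $\log V\sqrt{N\log d}$ | $\log^2V\log d/\Delta$ | polynomial |

*Table 1: Order bounds on a simple polytope with $L=1$.*

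The new bound improves on $\sqrt{dN}$ when $\log V$ is below $\sqrt{d/\log d}$. The cube, the Birkhoff polytope and the permutahedra lie outside this range. For them Corollary 13 does not improve on Subgradient.

For a family inside the range, take $k$ linking variables $t\in\mathbb R^k$ and $n$ local variables $y_1,\dots,y_n$. Impose
$$y_j\ge\ell_j(t)\quad\text{and}\quad y_j\ge\ell_j'(t)\qquad\text{for }j\le n,$$
where $\ell_j$ and $\ell_j'$ are arbitrary affine functions. Add any $m$ further inequalities that leave a bounded set with interior. One instance is the epigraph formulation of least absolute deviations, with a bound on the total error.

The tight inequalities at a vertex are determined by three pieces of data.

1. The signs of the numbers $\ell_j(t)-\ell'_j(t)$. An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most $(2n+1)^k$ sign patterns.
2. The set of $j$ for which neither local inequality is tight. It has at most $m$ elements, since otherwise those $y_j$ could be moved in two opposite directions within the polytope.
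3. The set of further inequalities that are tight.

So $V\le(2n+1)^k(n+1)^m2^m$. A generic small change of the constants gives a simple polytope of the same form. By Lemma 2(b) the same bound therefore holds for $\tau$. Barrier then has regret
$$O\big(L(k+m)\log^{3/2}(d)\sqrt N\big)$$
for all real coefficients, however badly conditioned. The vertices need not be sparse, since one inequality is slack for every $j$ with $\ell_j(t)\ne\ell'_j(t)$.

## 4. A Lower Bound for Every Tuning

One might hope that a better tuning would replace $\log V$ by $\sqrt{\log V}$. The next theorem rules this out. Here $L=1$, the parameters do not depend on $N$, and ties are broken arbitrarily.

**Theorem 14** *Let $k\ge3/2$ be half an odd integer and let $d=2m+1$ with $m\ge k^2$. There is a simple polytope in $\mathbb R^d$, given by $2d$ inequalities, with $\log V\le(4k+2)\log(d+1)$ and the following property. For any parameters in Algorithm 1 and all sufficiently large $N$, some sequence of costs satisfying (1) gives regret at least $k\sqrt N/400$.*

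Thus the regret is $\Omega(\sqrt N\log V/\log d)$, while Hedge has regret $O(\sqrt{kN\log d})$ on the same polytope.

The polytope has coordinates $s,y_1,y'_1,\dots,y_m,y'_m\ge0$ and satisfies
$$s+\sum_{j=1}^m(y_j+y_j')\le1,\qquad-1\le k(y_j-y_j')+\frac s2\le1\quad\text{for }j\le m.$$
We call the first inequality the *budget* and the others the *walls*.

**Lemma 15** *The polytope is simple and $V\le(d+1)^{4k+2}$.*

**Proof** If the upper wall of block $j$ is tight then $y_j\ge1/(2k)$. If the lower wall is tight then $y'_j\ge1/(2k)$. So at most two of the four inequalities of block $j$ are tight at any point. Their normals are independent in the $(y_j,y_j')$-plane. Hence the tight inequalities other than the budget have independent normals.

Suppose the budget is tight and its normal is a combination of those normals. Then $s+\sum_j(y_j+y_j')=1$ on the whole affine space that the other tight inequalities define. Every block must have two tight inequalities, or we could change $y_j+y'_j$ within that space while fixing the other coordinates. The space therefore contains a point with $s=0$ and each block equal to $(0,0)$, $(1/k,0)$ or $(0,1/k)$. There the sum is an integer multiple of $1/k$. It cannot equal $1$ because $k$ is not an integer. So tight normals are always independent and the polytope is simple.

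The budget allows at most $2k$ tight walls. So at a vertex at most $2k+1$ of the $d$ non-coordinate inequalities are tight, and the same number of coordinates are nonzero. These two sets determine the vertex. Each can be chosen in at most $(d+1)^{2k+1}$ ways. ∎

Fix any parameters. Up to an affine function we have $\psi=\sum_i\omega_i\phi_i\log\phi_i$, where the $\phi_i$ are the slacks of the displayed inequalities and $\omega_i\ge0$. Add a constant so that $\min_{\mathcal P}\psi=0$, and write $A=\max_{\mathcal P}\psi$. A large value of $A$ makes the algorithm slow to respond.

**Lemma 16** *If $A>k/256$ then the conclusion of Theorem 14 holds.*

**Proof** The convex function $\psi$ attains its maximum at a vertex $v$. Choose $b$ that satisfies (1) and has $v$ as its unique minimiser. Define
$$G(t)=\min_{x\in\mathcal P}\big(\psi(x)+t\,b\cdot(x-v)\big).$$
Then $G$ is concave, $G(0)=0$, and $G(t)\to A$ as $t\to\infty$.

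Let $M=\lfloor N/2\rfloor$. Use cost $b$ on turns $M+1,\dots,2M$ and cost zero on all other turns. For $0\le l<M$, the action $x_{M+l+1}$ attains the minimum in $G(t)$ at $t=l/\sqrt{M+l}\le l/\sqrt M$. So $b\cdot(x_{M+l+1}-v)$ is a supergradient of $G$ at that point. By concavity it is at least
$$\sqrt M\Big(G\Big(\frac{l+1}{\sqrt M}\Big)-G\Big(\frac l{\sqrt M}\Big)\Big).$$
Summing over $l$ shows the regret is at least $\sqrt M\,G(\sqrt M)=(A-o(1))\sqrt{N/2}$. Finally $256\sqrt2<400$. ∎

A small value of $A$ leaves a direction in which $\psi$ is nearly flat. The algorithm then overreacts to alternating costs.

**Lemma 17** *If $A\le k/256$ then the conclusion of Theorem 14 holds.*

**Proof** All slacks lie in $[0,2]$, where $\phi\log\phi$ has second derivative at least $1/2$. So for $x,x'\in\mathcal P$,
$$A\ge\frac{\psi(x)+\psi(x')}2-\psi\Big(\frac{x+x'}2\Big)\ge\frac1{16}\sum_i\omega_i\big(\phi_i(x)-\phi_i(x')\big)^2.\tag{8}$$
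Let $\alpha_j$ be the total weight on $y_j\ge0$ and $y'_j\ge0$. Let $\beta_j$ be the total weight on the two walls of block $j$.

Apply (8) to the origin and the point with $s=1$. Every wall slack changes by $1/2$, so $\sum_j\beta_j\le64A$. Fix $j$ with $\beta_j\le64A/k^2$. Now apply (8) to the origin and the point with $y_j=y'_j=1/2$. This gives $\alpha_j\le64A$.

Let $x^0$ be the interior point with $s=1/8$, with $y_j=y_j'=1/4$, and with all other coordinates equal to $1/(16m)$. Let $u$ increase $y_j$ by $1/(2k)$ and decrease $y'_j$ by $1/(2k)$. Only the four slacks of block $j$ change along $u$. For $|t|\le1/4$, the point $x^0+tu$ has $y_j,y'_j\ge1/8$ and both wall slacks at least $1/2$. So the second derivative of $\psi$ along this segment is at most
$$\frac{2\alpha_j}{k^2}+2\beta_j\le\frac{256A}{k^2}\le\frac1k.$$
Put $\theta=-\nabla\psi(x^0)$ and $E(x)=\psi(x)-\psi(x^0)+\theta\cdot(x-x^0)$. Then $E\ge0$ on $\mathcal P$, and $E(x^0+tu)\le t^2/(2k)$ for $|t|\le1/4$.

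Define $f$ by $f\cdot x=\frac18\big(k(y_j-y_j')+s/2\big)$. It varies by at most $1/4$ over $\mathcal P$, and $f\cdot u=1/8$. For a large fixed $n_0\ge k^2$, choose the costs so that
$$S_n=\sqrt n\,\theta+(-1)^nf\qquad\text{for }n\ge n_0,$$
with the first $n_0$ costs equal to each other. All the costs satisfy (1) if $n_0$ is large enough.

For $n\ge n_0$ the action $x_{n+1}$ minimises $(-1)^nf\cdot(x-x^0)+\sqrt n\,E(x)$. Compare it with $x^0-(-1)^ntu$ for $t=k/(8\sqrt n)$. Since $E\ge0$ we get
$$(-1)^nf\cdot(x_{n+1}-x^0)\le-\frac t8+\frac{\sqrt n\,t^2}{2k}=-\frac k{128\sqrt n}.$$
Also $E\ge0$ gives $\theta\cdot(x-x^0)\ge-A$ on $\mathcal P$. The next cost is $b_{n+1}=-2(-1)^nf+(\sqrt{n+1}-\sqrt n)\theta$. Hence
$$b_{n+1}\cdot(x_{n+1}-x^0)\ge\frac k{64\sqrt n}-\frac A{2\sqrt n}\ge\frac{7k}{512\sqrt n}.$$
So the regret against $x^0$ is at least $7k\sqrt N/256-O(1)$. ∎

Lemmas 15, 16 and 17 together prove Theorem 14.

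## 5. Open Problems

### 5.1 Computational Cost

The linear program in Theorem 4 is solved once. Each turn then minimises an explicit convex function over $\mathcal P$. For rational data, the ellipsoid method finds a feasible point within $\varepsilon$ of the minimum in time polynomial in the input size and $\log(1/\varepsilon)$ (Grötschel et al., 1988).

Errors do not accumulate, because $x_{n+1}$ depends only on $S_n$. By (6) and (7), accuracy $\varepsilon=\eta/(2\nu^2n^4)$ changes the cost of $x_{n+1}$ by at most $L/n^2$. This adds at most $2L$ to each bound in Theorem 9.

It would be useful to have a faster way to find a good frame than solving the full linear program.

### 5.2 Degenerate Polytopes

Lemma 2(c) gives a bound in terms of $\log V$ when the degeneracy is confined to faces of low dimension. In general $\tau$ can be exponential in $d$ while $V$ and $F$ are linear. This happens for the join of many squares, where each normal cone is a product of many non-simplicial cones.

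Is the least stretch of every polytope bounded by a polynomial in $\log V$ and $\log F$? By Theorem 9, a positive answer would give a polynomial-time universal algorithm with polylogarithmic coefficients on every polytope given by inequalities.

### 5.3 Matching Hedge

Theorem 14 applies only to regularisers built from entropies of the given slacks. We do not know whether some other polynomial-time algorithm has regret $\sqrt{N\log V}$, up to powers of $\log d$, on every simple polytope.

## Appendix A: Counting Bases

Here we prove Lemma 2. For a face $G$ of $\mathcal P$, let $C(G)$ be the cone generated by the $g_i$ whose inequalities are tight on all of $G$. By linear programming duality, $\theta\in C(G)$ exactly when every point of $G$ minimises $\theta$. We use standard facts about these cones from Ziegler (1995).

**(a)** Each $\theta$ is minimised at some vertex $v$, so $\theta\in C(v)$. By Carathéodory's theorem, $\theta$ is a nonnegative combination of independent $g_i$ that are tight at $v$. These extend to a feasible basis. Hence the cones of all feasible bases cover $\mathbb R^d$.

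Conversely, if $\theta$ has unique minimiser $v$, then any feasible basis whose cone contains $\theta$ has vertex $v$. So $\tau\ge V$. A simple polytope has exactly one feasible basis per vertex.

**(b)** An infeasible basis remains infeasible after a small change of the $c_i$. So the $V'$ feasible bases of the perturbed polytope are feasible for $\mathcal P$. By (a) their cones cover $\mathbb R^d$.

**(c)** For each proper face $G$, fix an index $i(G)$ that is tight on $G$. Given $\theta\in C(G)$, subtract the largest multiple of $g_{i(G)}$ that leaves the result in $C(G)$. This multiple is finite because $C(G)$ contains no line. The result lies in a facet of $C(G)$ whose span does not contain $g_{i(G)}$.

That facet is $C(G')$ for a face $G'\supset G$ of dimension one larger. There are at most $V$ choices of $G'$, since it is the smallest face that contains $G$ and one further vertex.

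Start from a vertex and repeat this step $j$ times. We reach a face of dimension $j$, whose cone has $d-j$ independent generators by assumption. Together with the $j$ subtracted vectors, they form a feasible basis whose cone contains $\theta$. The basis depends only on the chain of faces, and there are at most $V^{j+1}$ chains. ∎
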